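# The Exact Cost of Cross-Validating Local Likelihood on a Subsample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park, Simar and Zelenyuk (2010) suggest choosing the bandwidth matrix and discrete weights of a local likelihood estimator by evaluating the leave-one-out likelihood at only $m$ of the $n$ observations. We determine what this shortcut costs. We consider a correctly specified regular model with a compact parameter set, $p\ge2$ continuous regressors, fixed categorical regressors and no cancellation in the leading bias. The search covers all smoothing parameters whose leading bias and variance are below a small constant.

Put $\Delta=n/m^{1+p/4}$. If $\Delta\to\infty$ and $m/\log n\to\infty$, the Kullback–Leibler loss of the selected estimator on an interior region is $(p-1+o_p(1))\log\Delta/m$. The constant does not depend on the likelihood, the kernel or the design. If $m\asymp\log n$, the estimator is inconsistent. For diagonal bandwidth matrices both statements hold with iterated logarithms. For $m\le n^{1-c}$ we also show that the shortcut is asymptotically optimal when $\Delta\to0$, and that a different use of the same criterion is optimal however slowly $m\to\infty$.

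**Key words**: Local maximum likelihood, Cross-validation, Bandwidth matrix, Categorical variables, Lower bounds.

**JEL Classification**: C13, C14.

## 1 Introduction

Local maximum likelihood is a standard way to fit models in which the conditional density of a response is known up to a vector of unknown functions (Fan et al., 1998). Econometric applications include stochastic frontiers (Kumbhakar et al., 2007) and truncated regression (Park et al., 2008). Park et al. (2010) extended the theory to categorical regressors, using the kernel of Racine and Li (2004).

Their estimator depends on a bandwidth matrix $H$ and on discrete weights $w$, which they choose by leave-one-out likelihood. Every term of that criterion requires a nonlinear optimization. For large $n$ they therefore suggest keeping only $m\ll n$ randomly chosen terms, each still computed from $n-1$ observations. They give no theory for this choice.

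Earlier results do not determine its effect.

(i) *Full cross-validation.* The optimality results of Härdle and Marron (1985), Racine and Li (2004) and Hall et al. (2007) concern least squares with $m=n$. Bagged cross-validation (Barreiro-Ures et al., 2021) also reduces the training sample, and then rescales the bandwidth. Magnusson et al. (2019) subsample leave-one-out terms to estimate the score of a given model.

(ii) *Validation samples.* Oracle inequalities for choosing among $J$ fits with $m$ validation points have a remainder of order $(\log J)/m$ (Györfi et al., 2002, Chapter 7; van der Laan et al., 2004). This order is unavoidable for a worst-case list of fits (Tsybakov, 2003), and the resulting overfitting is well known (Ng, 1997). But kernel fits computed from one sample form a strongly dependent continuum, and these results give no lower bound for them.

The aim of this paper is to find the loss actually incurred, with its constant. Under the conditions given below, the best smoothing parameters have loss of order $n^{-4/(4+p)}$. For $p\ge2$ and $\log n\ll m\ll n^{4/(4+p)}$, the selected ones have loss asymptotic to

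$$\frac{p-1}{m}\,\log\frac{n}{m^{1+p/4}} .$$

For given $m$, this expression *increases* with $n$. A larger sample supports thinner kernel windows, and thin windows with different orientations give nearly independent fits. The criterion picks the orientation whose noise best matches the $m$ evaluation responses. To our knowledge, neither this law nor the resulting consistency threshold has been obtained before, even for least squares.

Section 2 describes the procedure and Section 3 states the results. Section 4 gives an example. Section 5 contains the conditions and proofs, and Section 6 concludes.

## 2 Methodology

Let $(X_i,Z_i,Y_i)$, $1\le i\le n$, be i.i.d., and write $W_i=(X_i,Z_i)$. Here $X\in\mathbb R^p$ with $p\ge2$, and $Z$ has $d$ categorical coordinates and ranges over a finite set $\mathcal D$. Let $f$ be the density of $W$. Given $W=(x,z)$, the response has density $g(\cdot,\theta(x,z))$. The function $g$ is known, and $\theta$ takes values in a compact convex set $\Theta\subset\mathbb R^k$.

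A *candidate* is a pair $\lambda=(H,w)$, with $H$ symmetric positive definite and $w\in[0,1]^d$. We write $|H|$ for the determinant, $\|H\|$ for the operator norm and $\mathbb B$ for the closed unit ball of $\mathbb R^p$. Put

$$u_j=H^{-1}(X_j-x),\qquad \Lambda_w(z',z)=\prod_{l=1}^d w_l^{1(z'_l\ne z_l)}.$$

The local linear estimator $\hat\theta_\lambda(x,z)$ is the component $\alpha$ of the maximizer of

$$\sum_j\log g(Y_j,\alpha+Bu_j)\,K(u_j)\,\Lambda_w(Z_j,z)$$

over $\mathcal B=\{\beta=(\alpha,B):\alpha+Bu\in\Theta\text{ for all }u\in\mathbb B\}$. Ties are broken lexicographically. The constraint ensures that the estimator exists however few points the window $x+H\mathbb B$ contains.

To exclude boundary effects, we fix a closed cube $\mathcal X$ in the interior of the support of $X$. Let $\mathrm{KL}(\theta,\theta')$ be the Kullback–Leibler divergence from $g(\cdot,\theta)$ to $g(\cdot,\theta')$. The loss is

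$$R(\lambda)=\sum_z\int_{\mathcal X}\mathrm{KL}\big(\theta(x,z),\hat\theta_\lambda(x,z)\big)f(x,z)\,dx .$$

By exchangeability we may take the evaluation points to be the first $m$ observations. The criterion is then

$$CV_m(\lambda)=\frac1m\sum_{i=1}^m1(X_i\in\mathcal X)\log g\big(Y_i,\hat\theta^{(-i)}_\lambda(W_i)\big),$$

where $\hat\theta^{(-i)}_\lambda$ uses all observations except the $i$th. Throughout, $m\to\infty$ and $m\le n^{1-c_*}$ for some $c_*>0$.

The order of the squared error of a candidate is

$$\rho(\lambda)^2=(n|H|)^{-1}+\|H\|^4+|w|^2 .$$

For a fixed small $\varepsilon>0$, the *full class* consists of all candidates with $\rho(\lambda)\le\varepsilon$. The *diagonal* and *scalar* classes are its subsets with $H$ diagonal and with $H=hI_p$. Given one of these classes $\mathcal L$, let $\hat\lambda=(\hat H,\hat w)\in\mathcal L$ be any measurable choice with

$$CV_m(\hat\lambda)\ge\sup_{\mathcal L}CV_m-1/m .$$

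## 3 Theoretical Properties

Let $g_1=\partial\log g/\partial\theta$, let $I(\theta)$ be the Fisher information, and let $\int uu^\top K(u)\,du=\mu_2I_p$. For $\mathbb R^k$-valued functions put

$$\langle\phi,\psi\rangle=E\big[1(X\in\mathcal X)\,\phi(W)^\top I(\theta(W))\,\psi(W)\big].$$

The leading bias is $b_\lambda=b_{H^2,w}$, where

$$b_{A,w}(x,z)=\frac{\mu_2}2\big[\mathrm{tr}(\theta_l''(x,z)A)\big]_{l\le k}+\frac{I(\theta(x,z))^{-1}}{f(x,z)}\sum_{j=1}^dw_j\sum_{z'}f(x,z')\,E_{\theta(x,z')}\,g_1(Y,\theta(x,z)).$$

The inner sum is over those $z'$ that differ from $z$ exactly in coordinate $j$. Unlike Park et al. (2010), we do not linearize the last expectation, because $\theta(x,z')-\theta(x,z)$ is not small.

Define

$$Q(A,w)=\tfrac12\langle b_{A,w},b_{A,w}\rangle,\qquad c_K=\tfrac k2\,\#\mathcal D\cdot\mathrm{vol}(\mathcal X)\int K^2,\qquad D(\lambda)=\frac{c_K}{n|H|}+Q(H^2,w).$$

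Finally, put $\Delta=n/m^{1+p/4}$ and

$$(\kappa,\ell)=\begin{cases}(p-1,\ \log\Delta)&\text{for the full class,}\\(p-1,\ \log\log\Delta)&\text{for the diagonal class,}\\(0,\ \log\log\Delta)&\text{for the scalar class.}\end{cases}\tag{3.1}$$

All three theorems assume the conditions in Section 5.1 and that $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on the model, $\mathcal X$ and $K$.

**Theorem 3.1.** *Suppose that $\Delta\to\infty$.*

*(i) If $m/\ell\to\infty$, then*

$$R(\hat\lambda)=(\kappa+o_p(1))\,\frac{\ell}{m}.$$

*In the full and diagonal classes, $n|\hat H|=(1+o_p(1))\,c_Km/(\kappa\ell)$. In the full class, the eigenvalues $\hat h_1\ge\dots\ge\hat h_p$ of $\hat H$ satisfy*

$$\hat h_1/\hat h_{p-1}=\Delta^{o_p(1)},\qquad\hat h_{p-1}/\hat h_p=\Delta^{1+o_p(1)}.$$

*(ii) In the full and diagonal classes, if $m\asymp\ell$, then $P(R(\hat\lambda)\ge c)\to1$ for some $c>0$.*

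Thus, in part (i), the window selected from the full class is a thin disc, and its effective sample size $n|\hat H|$ is of smaller order than $m$. The likelihood, the number $k$ of unknown functions and the number of categories affect the volume of this window, but not the leading loss. Part (ii) says that $m\asymp\log n$ is too small for consistency with full matrices, and $m\asymp\log\log n$ is too small with diagonal ones.

On the other side of $m\asymp n^{4/(4+p)}$, the shortcut costs nothing to first order.

**Theorem 3.2.** *If $\Delta\to0$, then $R(\hat\lambda)/\inf_{\mathcal L}R\to1$ in probability in each class.*

The loss in Theorem 3.1 comes from maximizing $CV_m$, and it can be avoided by using $CV_m$ differently. Fix pairs $(A_j,w^j)$, $1\le j\le P$, with $A_j$ positive definite and $w^j\ge0$, whose values determine any quadratic form in $(A,w)$. Put

$$s=m^{-1/(4+p)},\qquad\lambda_j=\big((sA_j)^{1/2},sw^j\big),\qquad\lambda_0=\big(n^{-1/(4+p)}I_p,0\big).$$

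Let $\hat Q$ be a quadratic form fitted by least squares to the values $s^{-2}\{CV_m(\lambda_0)-CV_m(\lambda_j)\}$ at the points $(A_j,w^j)$. Let $\tilde\lambda$ minimize $c_K/(n|H|)+\hat Q(H^2,w)$ over $\mathcal L$.

**Theorem 3.3.** *In each class, $R(\tilde\lambda)/\inf_{\mathcal L}R\to1$ in probability, however slowly $m\to\infty$.*

This rule needs at most $(P+1)m$ local fits. Learning the bias from fits at several bandwidths is the idea of Ruppert (1997).

## 4 Illustration

Consider the normal–half-normal frontier model, with $\theta=(r,\log\sigma_u,\log\sigma_v)$ in the interior of a compact box. Let $X$ be uniform on $[1,2]^2$, and let $Z$ be a fair binary variable independent of $X$. Suppose that

$$r(x,z)=\log x_1+\log x_2+z,$$

and that the true $\sigma_u$ and $\sigma_v$ are constant. Condition (A2) below holds with $U(y)=C(1+y^2)$.

To check (A4), note that the continuous part of the bias of $r$ is proportional to $A_{11}x_1^{-2}+A_{22}x_2^{-2}$, while the discrete part does not depend on $x$. So $b_{A,w}=0$ forces a positive semidefinite $A$ to vanish. The score for $r$ is strictly increasing in $y$, so its mean under the other category is nonzero. This forces $w=0$.

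Now take $m\sim n^{1/3}$, so that $\Delta\sim n^{1/2}$. The theorems give the following asymptotic losses.

| Rule | Loss |
|---|---|
| Maximize $CV_m$ over full matrices | $\frac12n^{-1/3}\log n$ |
| Maximize $CV_m$ over diagonal matrices | $n^{-1/3}\log\log n$ |
| Maximize $CV_m$ over scalar bandwidths | $o_p(n^{-1/3}\log\log n)$ |
| Rule of Theorem 3.3, any class | of order $n^{-2/3}$ |

## 5 Technical Details

The constants $c,C$ may change from line to line, and "w.h.p." means with probability tending to one. We use the standard inequalities of Rosenthal, Marcinkiewicz–Zygmund, Bernstein, Efron–Stein and Sudakov–Fernique, and Kolmogorov's continuity criterion.

### 5.1 Regularity conditions

(A1) On a compact neighborhood $\mathcal X'$ of $\mathcal X$, each $f(\cdot,z)$ is continuous and positive, and each $\theta(\cdot,z)$ is twice continuously differentiable with values in the interior of $\Theta$.

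(A2) Distinct points of $\Theta$ give distinct distributions, with a common support. The function $\log g(y,\cdot)$ has three continuous derivatives on $\Theta$, all bounded by some $U(y)\ge1$, and $\sup_\theta E_\theta e^{cU(Y)}<\infty$ for some $c>0$. The first two Bartlett identities hold, and $I(\theta)$ is positive definite.

(A3) $K$ is a Lipschitz, spherically symmetric probability density on $\mathbb R^p$, supported in $\mathbb B$.

(A4) $Q(A,w)>0$ for every nonzero pair with $A$ positive semidefinite and $w\ge0$.

Condition (A2) covers logit, probit, truncated normal and normal–half-normal models on compact sets of nondegenerate parameters. By Scheffé's lemma and uniform integrability, it makes all expectations used below continuous in the parameters. Condition (A4) excludes irrelevant regressors and exact cancellation of the bias throughout $\mathcal X\times\mathcal D$. It implies

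$$D(\lambda)\asymp\rho(\lambda)^2,\qquad\inf_{\mathcal L}D\asymp D(\lambda_0)\asymp n^{-4/(4+p)}=\Delta^{-4/(4+p)}/m.\tag{5.1}$$

### 5.2 Proofs of the theorems

We first count the essentially different windows. Suppose that $\rho(H_0,0)\le\rho$. The *patch* of scale $\rho$ with center $H_0$ is the set of candidates with $\rho(\lambda)\le\rho$ and $\|H_0^{-1}H-I_p\|\le1/2$. We write $N_0=n|H_0|$, so that $n|H|\asymp N_0\ge\rho^{-2}$ on the patch. We give the patch the metric

$$\delta(\lambda,\lambda')=\|H_0^{-1}(H-H')\|+|w-w'|/\rho .$$

Let $\kappa\ge0$ be fixed, and let $\ell\to\infty$ with $\ell\le\log n$. A set of candidates has *complexity* $(\kappa,\ell)$ if the following holds for every $t\in[2,m]$. Its members with $m\rho(\lambda)^2\le t$ can be covered by at most $e^{C\ell}t^C$ patches of scale $(t/m)^{1/2}$, of which at most $e^{(\kappa+o(1))\ell}t^C$ have $N_0\le m$.

**Lemma 5.1.** *(a) For any $\rho\le1$, at most $n^C$ patches of scale $\rho$ cover $\{\rho(\lambda)\le\rho\}$.*

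*(b) If $\Delta\to\infty$, the three classes have the complexities (3.1). For $0<a<1$, the candidates whose ordered eigenvalues satisfy $h_{p-1}/h_p\le\Delta^{1-a}$ have complexity $(p-1-a,\log\Delta)$.*

*(c) If $\Delta\le1$, each class has complexity $(0,\ell)$ for every admissible $\ell$.*

*Proof.* Put $T=n\rho^{2+p/2}$, which equals $\Delta t^{1+p/4}$ when $\rho^2=t/m$. If $\rho(\lambda)\le\rho$, the eigenvalues of $H$ satisfy $h_j\le\rho^{1/2}$ and $\prod_j(\rho^{1/2}/h_j)\le T$. Group the matrices by the dyadic intervals containing their eigenvalues. There are at most $C(1+\log T)^p$ groups.

For diagonal matrices, group by the diagonal entries. Each group then needs $O(1)$ patches. The restriction $m/t\le N_0\le m$ leaves at most $C(\log t)(1+\log T)^{p-1}$ groups, and at most $C\log t$ in the scalar class.

For full matrices, fix a group with eigenvalues of orders $h_1\ge\dots\ge h_p$. Let $V(H)$ be the set of symmetric $H'$ with $\|H^{-1}H'-I_p\|\le1/5$. Choose a maximal family in the group whose sets $V(H)$ are disjoint. If $V(H)$ meets $V(H_0)$, then $\|H_0^{-1}H-I_p\|\le1/2$. So the patches centered at this family cover the group.

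In an eigenbasis of $H$, the set $V(H)$ contains every symmetric perturbation of $H$ with entries at most $\min(h_i,h_j)/(5p)$. Its volume is therefore at least $c\prod_jh_j\prod_{i<j}h_j$. Every matrix in $V(H)$ has $j$th singular value at most $Ch_j$. The Jacobian of the spectral decomposition is a constant times the product of the eigenvalue differences, so the union of these sets has volume at most $C\prod_jh_j\prod_{i<j}h_i$. The size of the family is thus at most

$$C\prod_{i<j}\frac{h_i}{h_j}=C\prod_{l<p}\Big(\frac{h_l}{h_{l+1}}\Big)^{l(p-l)}\le C\,\frac{h_{p-1}}{h_p}\,T^{p-2}\le CT^{p-1}.$$

Here we used $\prod_{l<p}(h_l/h_{l+1})^{p-l}=h_1^p/|H|\le T$. All the assertions follow. ∎

Define

$$\Gamma(\lambda)=m\,CV_m(\lambda)-\sum_{i\le m}1(X_i\in\mathcal X)\log g(Y_i,\theta(W_i)),\qquad v(\lambda)=\frac{mc_K}{n|H|}.$$

Then $\Gamma(\hat\lambda)\ge\sup_{\mathcal L}\Gamma-1$. We claim the following three propositions.

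**Proposition 5.1.** *For each $\eta>0$ there is $\varepsilon_\eta>0$ such that, w.h.p., $|R(\lambda)-D(\lambda)|\le\eta D(\lambda)$ whenever $\rho(\lambda)\le\varepsilon_\eta$.*

**Proposition 5.2.** *Consider a set of complexity $(\kappa,\ell)$. For each $\eta>0$ there is $\varepsilon_\eta>0$ such that, w.h.p., all its members with $\rho(\lambda)\le\varepsilon_\eta$ satisfy*

$$|\Gamma(\lambda)+mD(\lambda)|\le2\sqrt{\kappa\ell\,v(\lambda)}+\eta\{mD(\lambda)+\ell\}.$$

**Proposition 5.3.** *Let $\Delta\to\infty$, and let $\mathcal L$ be the full or diagonal class, with $(\kappa,\ell)$ as in (3.1). For each $\eta>0$ there is $c_\eta>0$ such that, if $v\to\infty$ and $v\le\min(\kappa\ell,c_\eta m)$, then $\sup_{\mathcal L}\Gamma\ge(1-\eta)v$ w.h.p.*

Take $\varepsilon_0$ small enough for the first two propositions to hold with $\eta=1/4$.

*Proof of Theorem 3.1.* (i) By (5.1), $mD(\lambda_0)\to0$, so Proposition 5.2 gives $\Gamma(\lambda_0)=o_p(\ell)$. Compare $\hat\lambda$ with $\lambda_0$, using $\eta=1/4$ and $v(\lambda)\le mD(\lambda)$. This gives $mD(\hat\lambda)\le C\ell$ w.h.p. Hence $\rho(\hat\lambda)\to0$ in probability, and Propositions 5.1 and 5.2 apply to $\hat\lambda$ with every $\eta$.

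We have $\Gamma(\hat\lambda)\ge(\kappa-o_p(1))\ell$. This follows from Proposition 5.3 with $v=\kappa\ell$, or from the comparison with $\lambda_0$ if $\kappa=0$. Proposition 5.2 now gives

$$\Big(\sqrt{v(\hat\lambda)}-\sqrt{\kappa\ell}\Big)^2+mQ(\hat H^2,\hat w)=o_p(\ell).$$

With Proposition 5.1, this proves the statements about $R(\hat\lambda)$ and $|\hat H|$.

In the full class, $mD(\hat\lambda)\le C\ell$ implies $\hat h_1/\hat h_p\le\hat h_1^p/|\hat H|\le\Delta^{1+o(1)}$. By Lemma 5.1(b) and Proposition 5.2, all candidates with $mD\le C\ell$ and $h_{p-1}/h_p\le\Delta^{1-a}$ have $\Gamma\le(p-1-a+o_p(1))\ell$. So w.h.p. none of them is selected. Since $a$ is arbitrary, the eigenvalue statements follow.

(ii) Proposition 5.3 with $\eta=1/2$ gives $\Gamma(\hat\lambda)\ge c_1\ell$ w.h.p., for some $c_1\in(0,1)$. Apply Proposition 5.2 with $\eta=c_1/4$. If $c_2>0$ is small enough, all candidates with $D\le c_2$ have

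$$\Gamma\le2\sqrt{\kappa\ell mc_2}+c_1\ell/4<c_1\ell .$$

Therefore $D(\hat\lambda)>c_2$ and $R(\hat\lambda)\ge3c_2/4$ w.h.p. ∎

*Proof of Theorem 3.2.* Here $m\inf D\to\infty$. Use Lemma 5.1(c) with $\ell=\min(\log n,m\inf D)$. Proposition 5.2 becomes $|\Gamma+mD|\le2\eta mD$. The choice $\eta=1/4$ gives $D(\hat\lambda)\le4\inf D\to0$ w.h.p. Every $\eta$ is then available, so $D(\hat\lambda)/\inf D\to1$ in probability. Proposition 5.1 completes the proof. ∎

*Proof of Theorem 3.3.* The set $\{\lambda_0,\dots,\lambda_P\}$ has complexity $(0,\min(\log n,ms^2))$. Also $D(\lambda_0)=o(s^2)$ and $D(\lambda_j)=s^2\{Q(A_j,w^j)+o(1)\}$. By Proposition 5.2, the coefficients of $\hat Q$ converge in probability to those of $Q$. By (A4), the function minimized by $\tilde\lambda$ is then $(1+o_p(1))D$ uniformly on $\mathcal L$. Apply Proposition 5.1. ∎

It remains to prove the three propositions. The relevant windows may contain only a bounded number of observations, so the fits need not be uniformly close to the truth. We work instead with an error envelope that is bounded on average.

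Below, $\omega$ denotes a quantity with a deterministic bound, uniform over patches, candidates and points, which can be made arbitrarily small by taking $\rho$ small and $n$ large.

### 5.3 Expansion of the fit and proof of Proposition 5.1

Consider a sample of size $n'\in\{n-m,n\}$, or of Poisson size with mean $n'$. Fix a patch of small scale $\rho$ and a point $(x,z)\in\mathcal X\times\mathcal D$. The fit is given by the maximizer $\hat\beta_\lambda$ of

$$\Psi_\lambda(\beta)=\frac1{n'|H|}\sum_j\log\frac{g(Y_j,\alpha+Bu_j)}{g(Y_j,\theta(x,z))}\,K(u_j)\Lambda_w(Z_j,z).$$

Its mean $\bar\Psi_\lambda$ is the same under both sampling schemes.

Regard $\Psi_\lambda-\bar\Psi_\lambda$ and its first two $\beta$-derivatives as functions of $(G,w,\beta)$. Here $G=H_0^{-1}H$ ranges over all matrices with $\|G-I_p\|\le1/2$, while $w\in[0,1]^d$ and $\beta\in\mathcal B$. Let $N_0^{-1/2}\Xi(x)$ be the largest of their Hölder-$\frac12$ norms (supremum plus seminorm), maximized also over $z$.

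Each summand and its Lipschitz constant are at most $CN_0^{-1}U(Y_j)1(X_j\in x+2H_0\mathbb B)$. Rosenthal's inequality and Kolmogorov's criterion therefore give, under either scheme,

$$\sup_xE\,\Xi(x)^q\le C_q\quad\text{for every }q.\tag{5.2}$$

Let $e_\lambda$ be the error of the fitted value at $(x,z)$. Write $fI=f(x,z)I(\theta(x,z))$, and put

$$\beta_\lambda=(\theta(x,z),\nabla\theta(x,z)H),\qquad\xi_\lambda=(fI)^{-1}\nabla_\alpha(\Psi_\lambda-\bar\Psi_\lambda)(\beta_\lambda),\qquad M(x)=1+\frac{\Xi(x)}{\rho\sqrt{N_0}}.$$

**Lemma 5.2.** *On the patch,*

$$|e_\lambda|+|\xi_\lambda|\le C\rho M,\qquad|e_\lambda-b_\lambda-\xi_\lambda|\le\omega\rho M^2 .$$

*The increments of $b_\lambda$ and $\xi_\lambda$ are at most $C\rho M\,\delta(\lambda,\lambda')^{1/2}$. The same holds for $e_\lambda$ wherever $\rho M\le c_0$, for a constant $c_0>0$.*

*Proof.* In $C^2(\mathcal B)$, the function $\bar\Psi_\lambda$ is within $\omega$ of

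$$\Psi_*(\beta)=-f(x,z)\int\mathrm{KL}(\theta(x,z),\alpha+Bu)K(u)\,du .$$

The unique maximizer of $\Psi_*$ is the interior point $(\theta(x,z),0)$. The Hessian there is block diagonal, with block $-fI$ for $\alpha$ and $-\mu_2fI$ for each column of $B$. By compactness, every function close enough to $\Psi_*$ in $C^2$ is strongly concave on a fixed ball around this point, and has its only maximizer inside the ball. The constants are uniform in $(x,z)$. We call such a function *regular*. If $\rho M\le c_0$, then $\Psi_\lambda$ is regular.

Apply Taylor's formula and the Bartlett identities in category $z$, and expand $\Lambda_w$ to first order in the other categories. This gives

$$\nabla\bar\Psi_\lambda(\beta_\lambda)=O(\rho),\qquad\nabla_\alpha\bar\Psi_\lambda(\beta_\lambda)=fI\,b_\lambda+\omega\rho .$$

Hence $|\hat\beta_\lambda-\beta_\lambda|\le C\rho M$ when $\rho M\le c_0$. Between these two points, the Hessian of $\Psi_\lambda$ is within $\omega+C\rho M$ of the block diagonal matrix above. Expanding $\nabla\Psi_\lambda(\hat\beta_\lambda)=0$ gives the second bound. When $\rho M>c_0$, both bounds follow from the boundedness of $\Theta$ and the definition of $M$.

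The increment bounds for $b_\lambda$ and $\xi_\lambda$ follow from their definitions. For $e_\lambda$, put $\psi=\hat\beta_\lambda-\beta_\lambda$. By strong concavity, it suffices to bound the increment of $\lambda'\mapsto\nabla\Psi_{\lambda'}(\beta_{\lambda'}+\psi)$. Its centered part is controlled by $\Xi$.

Write its mean as an integral over $H_0^{-1}(X-x)$. Then neither the design density nor the affine function represented by $\beta_{\lambda'}$ depends on $\lambda'$. In category $z$, the expected score and its Lipschitz constant in $G$ are $O(\rho+|\psi|)$. In the other categories, $\Lambda_w$ and its Lipschitz constant in $w/\rho$ are $O(\rho)$. All remaining factors are bounded and Lipschitz. So the mean has increment at most $C\rho M\delta(\lambda,\lambda')$. ∎

**Lemma 5.3.** *Fix $q\ge4$ and a deterministic family of at most $n^C$ patches. For a sample of size $n'$, w.h.p. every patch satisfies $\int_{\mathcal X}M^q\le C_q$. Moreover, for all its members,*

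$$\langle\xi_\lambda,\xi_\lambda\rangle=\frac{2c_K}{n|H|}+\omega\rho^2,$$

*and the loss of the fit is $D(\lambda)+\omega\rho^2$.*

*Proof.* First take a Poisson sample. Suppose that $F(x)$ depends only on observations with $X_j\in x+2H_0\mathbb B$. Tile $\mathbb R^p$ by the sets $H_0(j+[0,1)^p)$, $j\in\mathbb Z^p$. At most $C/|H_0|$ tiles meet $\mathcal X$, and integrals of $F$ over tiles whose indices are congruent modulo 6 are independent. The Marcinkiewicz–Zygmund inequality gives, for every $q'\ge2$,

$$\Big\|\int_{\mathcal X}(F-EF)\Big\|_{q'}\le C_{q'}|H_0|^{1/2}\sup_x\|F(x)\|_{q'}.\tag{5.3}$$

Apply this to $(M-1)^q$ and to the integrands of $\rho^{-2}\langle\xi_\lambda,\xi_\lambda\rangle$ and $\rho^{-2}\langle\xi_\lambda,b_\lambda\rangle$. By (5.2), each has $L^{q'}$ norm $O(1/(\rho\sqrt{N_0}))$. By (5.1), the right side of (5.3) is then

$$O\big(1/(\rho\sqrt n)\big)=O\big(n^{-p/(8+2p)}\big).$$

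Take $q'$ large. Outside an event of probability $O(n^{-2})$, all three deviations are $o(1)$ on a $1/n$-net of every patch. Lemma 5.2 extends this to the whole patch. The Poisson sample has size exactly $n'$ with probability at least $c/\sqrt n$, so the same bounds hold w.h.p. for the fixed-size sample.

Under Poisson sampling, $\xi_\lambda$ has mean zero and covariance $(n|H|)^{-1}\{(fI)^{-1}\int K^2+\omega\}$. This gives the first two assertions, and $\langle\xi_\lambda,b_\lambda\rangle=\omega\rho^2$. The loss equals $\frac12\langle e_\lambda,e_\lambda\rangle+O(\sum_z\int_{\mathcal X}|e_\lambda|^3)$, so Lemma 5.2 gives the last assertion. ∎

To obtain Proposition 5.1, take $n'=n$ and use the covers of Lemma 5.1(a) at the $O(\log n)$ relevant dyadic scales. Each $\lambda$ lies in a patch with $\rho\le2\rho(\lambda)$, and (5.1) completes the proof.

### 5.4 Reduction to a sum of independent variables

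From now on, $e_\lambda,\xi_\lambda$ and $M$ refer to the fit from observations $m+1,\dots,n$, which we call the training sample. Expectations are conditional on this sample.

Let $t_0\to\infty$, and consider the levels $t=2^jt_0$, $j\ge0$, for which $\rho=(t/m)^{1/2}$ is small. At level $t$, suppose we are given $J_t\le n^C$ patches of scale $\rho$, and put $L_t=\log(tJ_t)$. We work on the event of Lemma 5.3, with $q$ large.

For $i\le m$, put $U_i=U(Y_i)$ and $s_i=g_1(Y_i,\theta(W_i))$. For $\lambda$ in a given patch, put

$$\gamma_i=\log\frac{g(Y_i,\theta(W_i)+e_\lambda(W_i))}{g(Y_i,\theta(W_i))},\qquad\zeta_i=\gamma_i-s_i^\top b_\lambda(W_i).$$

All four variables are set to zero when $X_i\notin\mathcal X$. Let $\tau=C_1\log(1/\rho)$, with $C_1$ so large that $EU_i^21(U_i>\tau)\le\rho^3$. Define

$$\chi_i=1\{X_i\in\mathcal X,\ U_i\le\tau,\ M(X_i)\le\rho^{-1/4}\},\qquad y_i(\lambda)=\chi_i\zeta_i-E\chi_i\zeta_i,\qquad S(\lambda)=\sum_{i\le m}y_i(\lambda).$$

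Since $\gamma_i=s_i^\top e_\lambda+O(U_i|e_\lambda|^2)$, Lemmas 5.2 and 5.3 give

$$|y_i(\lambda)|\le\rho^{1/2},\qquad E\{y_i(\lambda)-s_i^\top\xi_\lambda(W_i)\}^2\le\omega\rho^2.\tag{5.4}$$

Within a patch, they also give

$$|y_i(\lambda)-y_i(\lambda')|\le\{\rho\,\delta(\lambda,\lambda')\}^{1/2},\qquad E\{y_i(\lambda)-y_i(\lambda')\}^2\le C\rho^2\delta(\lambda,\lambda').\tag{5.5}$$

**Lemma 5.4.** *Let $\eta>0$. W.h.p., at all levels with $\rho$ below a constant depending on $\eta$, every member of every given patch satisfies*

$$|\Gamma(\lambda)+mD(\lambda)-S(\lambda)|\le C\eta(t+L_t).$$

*Proof. Step 1: bias and truncation.* By Lemma 5.3, $mE\gamma_i=-mD(\lambda)+\omega t$. The function $b_\lambda$ is linear in $(H^2,w)$, so $|\sum_is_i^\top b_\lambda(W_i)|\le O_p(1)\sqrt t$, with a single $O_p(1)$ factor for all levels. Also $|\zeta_i|\le CU_i$, so

$$\sum_i(1-\chi_i)|\zeta_i|\le C\sum_iU_i1(U_i>\tau)+C\tau\,\#\{i:X_i\in\mathcal X,\ M(X_i)>\rho^{-1/4}\}.\tag{5.6}$$

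The first sum on the right does not depend on the patch, and its mean and variance are at most $\rho t$. It exceeds $\eta t$ with probability at most $1/t$.

Put $\nu=2+C_1/\eta$. If a count $V$ is stochastically dominated by $\mathrm{Bin}(m,\rho^\nu)$, then

$$P\{\tau V>\eta(t+L_t)\}\le\exp\big(-t-L_t+m\rho^\nu e^{\tau/\eta}\big)=e^{-L_t}.\tag{5.7}$$

This applies to the count in (5.6), by Lemma 5.3 with $q>4\nu$. The mean of (5.6) is at most $\omega t$. Summed over patches and levels, the exceptional probabilities are $O(1/t_0)$. This proves the lemma with $\sum_i\gamma_i$ in place of $\Gamma$.

It remains to account for the other evaluation points, which the leave-one-out fits also use.

*Step 2: small windows.* Call distinct $i,j\le m$ neighbors if $X_i,X_j\in\mathcal X'$ and $X_i-X_j\in2H_0\mathbb B$. The $i$th term of $\Gamma$ equals $\gamma_i$ unless $i$ has a neighbor, and it always differs from $\gamma_i$ by at most $CU_i$.

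The number of indices with an earlier neighbor is dominated by a binomial variable with $m$ trials and success probability $\min(1,C_2m|H_0|)$. The same holds for later neighbors. If $C_2m|H_0|\le\rho^\nu$, then (5.7) and Step 1 bound the total difference by $C\eta(t+L_t)$.

*Step 3: large windows.* Otherwise $C_2mN_0/n>N_0^{-\nu/2}$. Since $m\le n^{1-c_*}$, it follows that

$$\sigma:=N_0^{-1/2}+(m/n)^{1/2}\le n^{-c}$$

for some $c=c(\eta)>0$ and all large $n$. In this step, $\prec$ denotes an inequality up to a factor $n^a$, for arbitrarily small $a>0$, holding w.h.p. uniformly over patches, candidates and $i$.

At $(x,z)=W_i$, the leave-one-out criterion is $\Psi+\Pi$, where $\Pi$ collects the terms $j\le m$, $j\ne i$. Given $W_i$, its added part has mean $\bar\Pi=\frac{m-1}{n-m}\bar\Psi$. The argument for (5.2) shows that $\|\Pi-\bar\Pi\|_{C^2}$ has all its $L^q$ norms of order $\sigma N_0^{-1/2}$. Also $\Xi(X_i)\prec1$ and $U_i\prec1$. So both criteria are regular w.h.p.

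Their gradients are Lipschitz in $\lambda$ with constant at most $n^2$ w.h.p. By strong concavity, it suffices to treat an $n^{-4}$-net of each patch.

Let $\hat\beta$ and $\hat\beta'$ maximize $\Psi$ and $\Psi+\Pi$. Since $\nabla\Psi(\hat\beta)=0$, we have $|\nabla\bar\Psi(\hat\beta)|\le CN_0^{-1/2}\Xi(X_i)$. Hence $|\nabla\Pi(\hat\beta)|$ and $|\hat\beta'-\hat\beta|$ are both $\prec\sigma N_0^{-1/2}$. Put $\Omega_i=\nabla^2(\bar\Psi+\bar\Pi)(\hat\beta)$. Expanding the first-order condition gives

$$|\hat\beta'-\hat\beta+\Omega_i^{-1}\nabla\Pi(\hat\beta)|\prec\sigma/N_0 .$$

Since $|e_\lambda(W_i)|\prec\rho$, Taylor's formula now gives

$$\Big|\Gamma-\sum_i\gamma_i+\sum_is_i^\top\big[\Omega_i^{-1}\nabla\Pi(\hat\beta)\big]_\alpha\Big|\prec\sigma t,$$

where $[\,\cdot\,]_\alpha$ denotes the intercept component.

Insert the factor $1(\Xi(X_i)\le n^a)$ in the last sum, which changes nothing w.h.p. Given the training sample, this sum has the form $\sum_{i\ne j}\phi(O_i,O_j)$, with $O_i=(W_i,Y_i)$. The decoupling inequality of de la Peña (1992) bounds its $L^q$ norm by 8 times that of $\sum_{i\ne j}\phi(O_i,O_j')$, where $(O'_j)$ is an independent copy of $(O_j)$.

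Given the copy, the latter is a sum over $i$ of independent terms. They are centered because $E(s_i\mid W_i)=0$, and each has $L^q$ norm $O(n^a\sigma N_0^{-1/2})$. The Marcinkiewicz–Zygmund inequality and a union bound show that the sum is $\prec\sigma\sqrt t$. Thus $|\Gamma-\sum_i\gamma_i|=o_p(t)$ uniformly. ∎

### 5.5 Proof of Proposition 5.2

Take $t_0=\min(\ell,m)^{1/2}$, and use the covers in the definition of complexity. Assign each $\lambda$ to the first level with $t\ge m\rho(\lambda)^2$. Then

$$t\le CmD(\lambda)+o(\ell),\qquad L_t\le C\ell+o(t).$$

By Lemma 5.4, it suffices to bound $S$. By (5.4) and Lemma 5.3, $\mathrm{Var}\,S(\lambda)\le2v(\lambda)+\omega t$. For $L\ge1$, Bernstein's inequality gives

$$|S(\lambda)|\le2\sqrt{v(\lambda)L}+\omega(t+L)$$

with probability at least $1-2e^{-L}$. We apply this on an $\eta^2$-net of each patch, which has at most $C_\eta$ points.

Within the ball around a net point, chain along nets of mesh $\eta^22^{-j}$. There are at most $C2^{Cj}$ links at step $j$. Apply (5.5) and Bernstein's inequality to each link, with $L+Cj$ in place of $L$. Outside an event of probability $Ce^{-L}$, the oscillation of $S$ on the ball is at most

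$$\sum_{j\ge1}C\eta2^{-j/2}\Big\{\sqrt{t(L+Cj)}+L+Cj\Big\}\le C\eta(t+L).$$

On this ball $v(\lambda)\le Ct$ changes by a factor $1+O(\eta^2)$. So, outside an event of probability $C_\eta e^{-L}$, the whole patch satisfies

$$|S(\lambda)|\le2\sqrt{v(\lambda)L}+C\eta(t+L).$$

For patches with $N_0\le m$, take $L=(\kappa+o(1))\ell+C\log t$. Then $\sqrt{v(\lambda)L}\le\sqrt{\kappa\ell v(\lambda)}+o(t+\ell)$. For the other patches take $L=L_t$. There $v(\lambda)\le C$, so $\sqrt{v(\lambda)L}=o(t+\ell)$. The exceptional probabilities sum to $O(1/t_0)$. Rescaling $\eta$ completes the proof. ∎

### 5.6 Proof of Proposition 5.3

We may assume that $\eta<1$.

*Construction of the windows.* Fix a small $a\in(0,1/(4+p))$, and put $h=m^{-1/4}\Delta^{-a}$. Then $h\le n^{-a}$ and $mh^4\to0$. We use candidates with $w=0$, $\|H\|\le h$ and $v(\lambda)=v$. They have $mD(\lambda)=v+o(1)$, and

$$T:=h^p/|H|=(v/c_K)\Delta^{1-pa}\ge\Delta^{1-pa}.$$

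In the full class, take

$$H=h(I_p-oo^\top)+(h/T)\,oo^\top,$$

where the unit vectors $o$ span lines at mutual angles of at least $\Delta^{-1+(p+1)a}$. There are at least $c\Delta^{(p-1)(1-(p+1)a)}$ such lines. Two slabs of half-width $h/T$ at angle $\varphi$ meet inside $h\mathbb B$ in volume at most $Ch^p/(T^2\sin\varphi)$. So any two of these windows overlap in volume at most $C\Delta^{-a}|H|$.

In the diagonal class, take $H=h\,\mathrm{diag}(e^{-r_1},\dots,e^{-r_p})$, where $r_j\ge0$, $\sum_jr_j=\log T$, and $r_1,\dots,r_{p-1}$ are multiples of $(\log T)^a$. There are at least $c(\log\Delta)^{(p-1)(1-a)}$ choices. Any two windows overlap in volume at most $C\exp\{-(\log T)^a\}|H|$.

In both cases, if $a$ is small enough, we can select $J=\lfloor e^{(1-\eta)v}\rfloor$ candidates with pairwise overlaps $o(|H|)$. Make each the center of a patch at the single level $t=v/c_K+1$. If $c_\eta$ is small, then $\rho=(t/m)^{1/2}$ is small and the candidates belong to $\mathcal L$. Lemma 5.4 gives, w.h.p.,

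$$\sup_{\mathcal L}\Gamma\ge\max_\lambda S(\lambda)-v-C\eta v,\tag{5.8}$$

where the maximum is over these $J$ candidates.

*Covariances.* For distinct candidates, the Poisson mean of $\langle\xi_\lambda,\xi_{\lambda'}\rangle$ is at most $Cn(n|H|)^{-2}$ times the overlap volume in absolute value. It is therefore $o(\rho^2)$.

Apply (5.3) with $hI_p$ in place of $H_0$. Since $h\le n^{-a}$, the argument of Lemma 5.3 gives $\langle\xi_\lambda,\xi_{\lambda'}\rangle=o(\rho^2)$ w.h.p., simultaneously for all pairs. By (5.4),

$$\mathrm{Cov}(S(\lambda),S(\lambda'))=2v\{1(\lambda=\lambda')+\omega\}.$$

Let $S^*$ be an independent centered Gaussian vector with this covariance. The Sudakov–Fernique inequality, applied against independent normal variables, gives

$$E\max_\lambda S^*(\lambda)\ge2(1-\omega)\sqrt{v\log J}\ge(2-C\eta)v.\tag{5.9}$$

*Comparison of $S$ with $S^*$.* We use the smooth maximum and the Slepian–Stein interpolation, as in Chernozhukov et al. (2013). We give the argument because $m$ may be only a constant multiple of $\log J$.

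Let $F(y)=\eta\log\sum_\lambda e^{y_\lambda/\eta}$, so that $0\le F(y)-\max_\lambda y_\lambda\le\eta v$. Its gradient $\pi$ is a probability vector. Its third derivative is $\eta^{-2}$ times a third cumulant under $\pi$, so

$$|F'''[y,y',y']|\le C\eta^{-2}\|y\|_\infty\sum_\lambda\pi_\lambda y_\lambda'^2.\tag{5.10}$$

Moving the argument by at most $\rho^{1/2}\le\eta$ in each coordinate changes each $\pi_\lambda$ by a factor of at most $e^2$.

For $0<u<1$, put $V=\sqrt u\,S+\sqrt{1-u}\,S^*$ and $V_i=V-\sqrt u\,y_i$. Let $y_i'$ be an independent copy of $y_i$. Gaussian integration by parts gives

$$2\frac{d}{du}EF(V)=\sum_{i\le m}\Big\{u^{-1/2}EF'(V)[y_i]-EF''(V)[y_i',y_i']\Big\}.$$

Expand both terms at $V_i$, which is independent of $y_i$ and $y'_i$. The first-order term has mean zero, and the second-order terms cancel. By (5.4) and (5.10), the remainder for each $i$ is at most $C\eta^{-2}\rho^{1/2}\max_\lambda Ey_i(\lambda)^2$. Hence, for small $\rho$,

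$$|EF(S)-EF(S^*)|\le C\eta^{-2}\rho^{1/2}v\le\eta v .$$

Finally, the Efron–Stein and Jensen inequalities give

$$\mathrm{Var}\,F(S)\le\sum_iE\{F(S)-F(S-y_i)\}^2\le C\sum_iE\sum_\lambda\pi_\lambda(S-y_i)\,y_i(\lambda)^2\le Cv .$$

Since $v\to\infty$, Chebyshev's inequality and (5.9) show that $\max_\lambda S(\lambda)\ge(2-C\eta)v$ w.h.p. Substituting in (5.8) and rescaling $\eta$ completes the proof. ∎

## 6 Conclusions

Under (A1)–(A4), with at least two continuous regressors and the search ranges of Section 2, subsampled likelihood cross-validation over full bandwidth matrices has three regimes.

- It is inconsistent when $m\asymp\log n$.
- Its loss is asymptotic to $(p-1)m^{-1}\log(n/m^{1+p/4})$ when $\log n\ll m\ll n^{4/(4+p)}$.
- It is asymptotically optimal when $n^{4/(4+p)}\ll m\le n^{1-c_*}$.

For diagonal matrices the logarithms become iterated logarithms, with the same constant $p-1$. In either case the excess loss can be avoided by using the criterion to estimate the bias instead of maximizing it.

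We have not determined the exact order for scalar bandwidths when $\Delta\to\infty$, where Theorem 3.1 gives only an upper bound. The behavior of the maximizer when $m=o(\ell)$ or $\Delta\asymp1$ also remains open. In particular, the results concern the general recommendation of Park et al. (2010), and do not cover their simulations with $p=1$ and fixed $m$.
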